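\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb R}
\newcommand\eps{\varepsilon}
\def\A{{\mathcal A}}
\def\E{{\mathcal E}}
\def\F{{\mathcal F}}
\def\I{{\mathcal I}}
\def\HH{{\mathcal H}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{thm}{Theorem}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\step}[1]{\medskip\noindent{\it #1.}}

\begin{document}
\title{Prescribed Optimal Dirichlet Regions and Sharp Regularity of Optimal Arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study which sets can be optimal when a connected Dirichlet region for the $p$-Laplacian, with unit load and $p>d-1$, is chosen to minimize $\int F(x,u,\nabla u)\,dx$ plus a multiple of its length. Let $d\ge3$. Then every continuum of positive finite length inside the domain is the unique minimizer for some smooth bounded $F$. For integrands of $p$-growth which are convex in $(u,\nabla u)$, we determine exactly which arcs with H\"older continuous tangent can be optimal. Such an arc must be $C^{1,\alpha}$ away from its ends, with $\alpha=(p-d+1)/(p+d-3)$, and every $C^{1,\alpha}$ arc is the unique minimizer for some smooth convex $F$. In particular, the curvature of an optimal arc need not be a measure.

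\section{Introduction}

Let $\Omega\subset\R^d$ be a bounded connected open set with smooth boundary and let $p>d-1$. To a closed connected set $\Sigma$ of finite length we associate the solution $u_\Sigma$ of
\begin{equation}\label{state}
\begin{cases}
-\Delta_pu=1&\hbox{in }\Omega\setminus\Sigma\\
u=0&\hbox{on }\partial\Omega\cup\Sigma
\end{cases}
\end{equation}
and the cost
$$\F(\Sigma)=\int_\Omega F(x,u_\Sigma,\nabla u_\Sigma)\,dx.$$
An optimal Dirichlet region is a minimizer of $\F(\Sigma)+\lambda\HH^1(\Sigma)$, where $\lambda>0$. Buttazzo and Nayam \cite{BN} derived first order conditions for this problem, with a general load, which express the curvature of an optimal set through the state and an adjoint state. They take $F$ smooth, with
\begin{equation}\label{BNgrowth}
0\le F(x,s,z)\le a(x)+|s|^p+|z|^p,\qquad a\in L^1(\Omega),
\end{equation}
and they assume that the optimal set is of class $C^{1,\beta}$ for some $\beta>0$.

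Regularity has since been studied for the compliance, which here is the case $F=s$. For $d=p=2$, Chambolle, Lamboley, Lemenant and Stepanov \cite{CLLS} proved that an optimal set is a finite union of regular curves, without loops, meeting in threes at equal angles. For general $p$, optimal sets have no loops and are $C^{1,\beta}$ near $\HH^1$-almost every point in $\Omega$; see Bulanyi and Lemenant \cite{BL} for $d=2$ and Bulanyi \cite{Bu} for $d\ge2$. The closest negative result we know is that of Slep\v{c}ev \cite{Sl}, who found minimizers with corners for the average distance functional, which corresponds to $p=\infty$.

We ask how much optimality can imply for a general cost. For $d\ge3$ and integrands of $p$-growth which are convex in $(s,z)$, the answer is governed by the exponent
$$\alpha=\frac{p-d+1}{p+d-3}\in(0,1).$$
Let $\kappa:[0,L]\to\Omega$ be a simple arc, parametrized by length and of class $C^{1,\beta}$ for some $\beta>0$. We show that it is optimal for some such integrand if and only if
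\begin{equation}\label{cond}
|\kappa'(t)-\kappa'(s)|\le C\Big(\frac{t-s}{\min\{s,L-t\}}\Big)^\alpha
\qquad\hbox{for }0<s<t<L
\end{equation}
with some constant $C$ (Theorems \ref{nec} and \ref{suf}). In that case it is the unique minimizer of a smooth cost, which is the compliance plus a convex penalization of large gradients. Thus the regularity assumed in \cite{BN} improves to $C^{1,\alpha}$ inside the arc, and no further.

Without convexity nothing can be deduced. For $d\ge3$, every continuum of positive finite length in $\Omega$ is the unique minimizer for a smooth bounded integrand (Theorem \ref{univ}). For $d=p=2$ the same holds if the continuum does not disconnect $\Omega$ and its state has unbounded gradient. Our integrands depend on the prescribed set, and we do not impose growth bounds on their derivatives. The examples therefore leave untouched the open regularity questions for the compliance itself.

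The exponent can be explained as follows. A convex cost can charge about $h^\gamma$ per unit length for moving a curve by $h$, where $\gamma=(p-d+1)/(p-1)$. It thus acts like a $C^{0,\gamma}$ Riemannian metric, and $\alpha=\gamma/(2-\gamma)$ is the exponent found by Lytchak and Yaman \cite{LY} for the geodesics of such metrics. Most of our work goes into the nonlocal dependence of $u_\Sigma$ on $\Sigma$, the ends of the arc, and the comparison with arbitrary continua.

\section{Setting of the problem and estimates near an arc}

The admissible class is
$$\A(\Omega):=\big\{\Sigma\subset\overline\Omega\ :\ \Sigma\hbox{ nonempty, compact, connected},\ \HH^1(\Sigma)<+\infty\big\},$$
the state $u_\Sigma\in W^{1,p}_0(\Omega\setminus\Sigma)$ is extended by zero, and the problem is
\begin{equation}\label{P}
\min\big\{\F(\Sigma)+\lambda\HH^1(\Sigma)\ :\ \Sigma\in\A(\Omega)\big\}.
\end{equation}
Allowing competitors to touch $\partial\Omega$ only strengthens our examples, and the necessary condition uses competitors inside $\Omega$. Unless otherwise stated $d\ge3$, so that $p>2$. We set $A(z)=|z|^{p-2}z$ and
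$$\gamma=\frac{p-d+1}{p-1},\qquad\sigma=\frac{p-d+1}{p},\qquad0<\sigma<\gamma<1.$$
We fix a smooth nondecreasing function $\zeta$ with $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[2,+\infty)$. The positive constants $c,C$ may depend on $d,p,\Omega$ and on the set $K$ under study, and $a\approx b$ means $cb\le a\le Cb$.

\begin{dfn}
A regular arc is a set $K=\kappa([0,L])\subset\Omega$, where $\kappa$ is injective, $|\kappa'|=1$ and $\kappa\in C^{1,\beta}([0,L])$ for some $\beta\in(0,1)$. Its ends are $a_0=\kappa(0)$ and $a_1=\kappa(L)$.
\end{dfn}

\begin{dfn}
A convex cost is given by a Carath\'eodory function $F(x,s,z)$ which is convex in $(s,z)$ and satisfies $0\le F\le C(1+|s|^p+|z|^p)$ for some constant $C$.
\end{dfn}

The parametrization of a regular arc is bi-Lipschitz. A convex cost satisfies, for $\xi,\xi'\in\R\times\R^d$,
\begin{equation}\label{lip}
|F(x,\xi)-F(x,\xi')|\le C(1+|\xi|+|\xi'|)^{p-1}|\xi-\xi'|.
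\end{equation}

We use freely the comparison and strong minimum principles, the Hopf lemma, the Harnack inequality and the H\"older estimates for the gradient (see \cite{MZ,Li}). Solutions of $-\Delta_pv=1$ are analytic where $\nabla v\ne0$. We also need the following known facts, of which the first two hold for $d=p=2$ as well.

\medskip
(a) Since $p>d-1$, a continuum with more than one point is uniformly $p$-fat. Hence a solution with bounded right-hand side which vanishes on it in the Sobolev sense vanishes there continuously \cite{MZ}. Every $u_\Sigma$ is continuous in $\Omega$, is positive outside $\Sigma$, and solves $-\Delta_pu_\Sigma=1$ where it is positive. For such a continuum $K\subset\Omega$, the Hardy inequality \cite{Le} gives
\begin{equation}\label{hardy}
\int_\Omega\frac{|g|^p}{\dist(x,K)^p}\,dx\le C\int_\Omega|\nabla g|^p\,dx
\qquad\forall g\in W^{1,p}_0(\Omega\setminus K).
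\end{equation}
If $B$ is a ball of radius $h$, $\Gamma\subset\overline B$ is a continuum with $\diam\Gamma\ge ch$, and $g\in W^{1,p}(B)\cap C(\overline B)$ has mean value $g_B$, the capacitary Poincar\'e inequality gives
\begin{equation}\label{poinc}
\min_\Gamma|g-g_B|^p\le Ch^{p-d}\int_B|\nabla g|^p\,dx.
\end{equation}

(b) The map $\Sigma\mapsto u_\Sigma$ is continuous from $\A(\Omega)$, with the Hausdorff distance $d_H$, into $W^{1,p}_0(\Omega)$; see \cite{Sv,BT}. By the theorems of Blaschke and Go\l\k{a}b, $\HH^1$ is lower semicontinuous on $\A(\Omega)$ and has compact sublevel sets.

(c) Let $-\Delta_pu=1$ in an open set $O$ and $H=|\nabla u|^{(p-2)/2}\nabla u$. Then $H\in W^{1,2}_{loc}(O)$ and $\int\psi^2|DH|^2\le C\int|\nabla u|^p|\nabla\psi|^2$ for $\psi\in C^1_c(O)$. This is the difference quotient estimate of \cite{BI}, in which a constant right-hand side cancels. The equation gives $1\le C|\nabla u|^{(p-2)/2}|DH|$ a.e. Hence, as in \cite{DS}, $\nabla u\ne0$ a.e. and
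\begin{equation}\label{second}
\int_{\{\nabla u\ne0\}}\big(|\nabla u|^{2-p}+|D^2u|\big)\psi^2\,dx\le C\int_O|\nabla u|^p|\nabla\psi|^2\,dx.
\end{equation}

(d) If $\Gamma$ is a line or a half-line, two positive $p$-harmonic functions in $\R^d\setminus\Gamma$ which vanish continuously on $\Gamma$ are proportional. For a half-line this is \cite[Theorem A]{ALV}. For a line, let the radius tend to infinity in the scale invariant H\"older estimate of \cite{LN} for the logarithm of their ratio.

\medskip
We now describe the state $u=u_K$ of a regular arc $K$. Outside $K$ put
$$\delta=\dist(\cdot,K),\quad r=\dist(\cdot,\{a_0,a_1\}),\quad
\theta=(\delta/r)^\gamma,\quad\Lambda=\delta^{\gamma-1}r^{\sigma-\gamma}.$$
Then $\Lambda^p\delta^{d-1}=\theta\le1$, $\Lambda\ge c$ in $\Omega$, and $\Lambda\to+\infty$ at $K$. We show that $|\nabla u|$ behaves like $\Lambda$.

\step{The half-line}
Let $\vartheta$ be the angle between $x$ and $e_1$, and let $\rho=|x|\sin\vartheta$. The function $\rho^\gamma$ is $p$-harmonic outside the axis. The corresponding function for the half-line $\{\vartheta=\pi\}$ has degree $\sigma$ by \cite{ALV}, and it is convenient to write it explicitly. The function
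$$y(\vartheta)=\frac{p\cos\vartheta-\sqrt{p^2\cos^2\vartheta+4(p-1)\sin^2\vartheta}}{2(p-1)\sin\vartheta}$$
is odd and analytic on $(-\pi,\pi)$, and it solves
\begin{equation}\label{quad}
(1+y^2)\sin\vartheta+py(\cos\vartheta-y\sin\vartheta)=0.
\end{equation}
Set $U=|x|^\sigma\exp\big(\sigma\int_0^\vartheta y\big)$, so that $\nabla U=\sigma U|x|^{-1}(x/|x|+ye_\vartheta)$. The field $|\nabla U|^pe_1-p\,\partial_1U\,A(\nabla U)$ has divergence $-p\,\partial_1U\,\Delta_pU$. It is homogeneous of degree $1-d$ and, by \eqref{quad}, parallel to $x$, so its divergence vanishes. Since \eqref{quad} also gives $\partial_1U\ne0$, the function $U$ is $p$-harmonic outside the half-line.

The function $y+p'/(\pi-\vartheta)$ is smooth near $\pi$, and $\sigma p'=\gamma$. Therefore $U=\rho^\gamma b(x_1,\rho)$ for $x_1<0$, with $b$ smooth and positive up to $\rho=0$.

\step{The segment}
For the segment $[-Le_1,0]$ put
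$$W(x)=\chi(x_1)U(x)+(1-\chi(x_1))U(-Le_1-x),$$
where $\chi$ is smooth and nondecreasing, $\chi=0$ for $x_1\le-2L/3$ and $\chi=1$ for $x_1\ge-L/3$. Near the segment, with its own $\delta$ and $\Lambda$,
\begin{equation}\label{W}
W\approx\delta\Lambda,\qquad|\nabla W|\approx\Lambda,\qquad|D^2W|\le C\Lambda/\delta,
\end{equation}
and $|\Delta_pW|\le C\Lambda^{p-1}$. Outside the middle third this follows from the formulas for $U$ and from homogeneity. In the middle third $W=\rho^\gamma\tilde b(x_1,\rho)$ with $\tilde b$ smooth and positive. There $\nabla W=\tilde b\,\nabla\rho^\gamma+O(\rho\Lambda)$ and $D^2W=\tilde b\,D^2\rho^\gamma+O(\Lambda)$, and we use $\Delta_p\rho^\gamma=0$.

\step{The arc}
Choose orthogonal matrices $O(t)$, of class $C^{0,\beta}$ in $t$, with $O(t)\kappa'(t)=-e_1$. The Whitney extension theorem \cite[Chapter VI]{St} gives a $C^{1,\beta}$ map $\Psi$, smooth outside $K$, with
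$$\Psi(\kappa(t))=-te_1,\qquad D\Psi(\kappa(t))=O(t),\qquad|D^2\Psi|\le C\delta^{\beta-1}.$$
It is a bi-Lipschitz diffeomorphism near $K$, and $D\Psi$ is within $C\delta^\beta$ of an orthogonal matrix. By the chain rule $W_K=W\circ\Psi$ satisfies \eqref{W} near $K$, and $|\Delta_pW_K|\le C\delta^{\beta-1}\Lambda^{p-1}$. For $g=g_\pm$, where $g_\pm(t)=t\pm t^{1+\beta}$, we have
$$\Delta_p\,g(W_K)=(g')^{p-2}\big(g'\Delta_pW_K+(p-1)g''|\nabla W_K|^p\big).$$
The last term has modulus comparable to $\Lambda^\beta\delta^{\beta-1}\Lambda^{p-1}$, so it dominates near $K$. Thus $\Delta_pg_+(W_K)\ge0$ and $-\Delta_pg_-(W_K)\ge1$ in a set $\{0<\delta\le\delta_0\}$. Comparison with multiples of these functions gives $u\approx\delta\Lambda$ near $K$. The interior gradient estimate then gives $|\nabla u|\le C\Lambda$.

Suppose that $\delta(x_n)\to0$ and $|\nabla u(x_n)|/\Lambda(x_n)\to0$. The arcs $K_n=(K-x_n)/\delta(x_n)$ subconverge to a line or a half-line $\Gamma$ at distance $1$ from the origin. The functions $u_n(x)=u(x_n+\delta(x_n)x)/u(x_n)$ are bounded on each ball by $C\dist(x,K_n)^\sigma$, and outside $K_n$ their $p$-Laplacians are constants tending to zero. They subconverge in $C^1_{loc}(\R^d\setminus\Gamma)$ to a function as in (d) whose gradient vanishes at the origin. This is impossible, because $\rho^\gamma$ and $U$ have no critical points. Hence $|\nabla u|\approx\Lambda$ near $K$, and the Schauder estimates apply in the balls $B_{\delta(x)/2}(x)$.

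Adding the boundary regularity and the Hopf lemma on $\partial\Omega$, we obtain the following statement.

\begin{thm}\label{est}
Let $d\ge3$, $p>d-1$, and let $u$ be the state of a regular arc $K$. Near $K$ we have
$$u\approx\delta\Lambda,\qquad|\nabla u|\approx\Lambda,\qquad|D^2u|\le C\Lambda/\delta.$$
In particular $\Lambda\in L^p_{loc}(\R^d)$. Moreover $|\nabla u|\approx\Lambda$ near $\partial\Omega$, and $u/\delta+|\nabla u|\le C\Lambda$ in $\Omega\setminus K$.
\end{thm}

\section{Case of convex costs: the necessary condition}

In this section $F$ is a convex cost, $K$ is a regular arc which solves \eqref{P}, and $u=u_K$. Constants may also depend on $F$ and $\lambda$, and we write $\I(v)=\int_\Omega F(x,v,\nabla v)\,dx$. We prove \eqref{cond} by replacing a small piece of $K$ with its chord.

\step{A weighted inequality}
Put $P=\Lambda^{2p-2}|\nabla u|^{2-p}$. By Theorem \ref{est}, $P\ge c\Lambda^p$ in $\Omega$, and $P\approx\Lambda^p\approx|\nabla u|^p$ near $K\cup\partial\Omega$. Define
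$$\E(\xi)=\int_\Omega\big(|\nabla u|^{p-2}u^2|\nabla\xi|^2+u\xi^2\big)\,dx.$$
Whenever $u\xi\in W^{1,p}_0(\Omega\setminus K)$ we have
\begin{equation}\label{ground}
\E(\xi)=\int_\Omega|\nabla u|^{p-2}|\nabla(u\xi)|^2\,dx\ge c\int_\Omega P\xi^2\,dx.
\end{equation}
By density it suffices to take $\xi\in C^1_c(\Omega\setminus K)$. The equality is the classical ground state identity, obtained by testing \eqref{state} with $u\xi^2$. Since $\xi\nabla u=\nabla(u\xi)-u\nabla\xi$, it implies $\int|\nabla u|^p\xi^2\le4\E(\xi)$. This bounds the integral of $P\xi^2$ near $K\cup\partial\Omega$. On the remaining compact set we use \eqref{second} with $\psi$ equal to $\xi$ times a fixed cut-off function, on whose support $|\nabla u|\le Cu$.

\step{The competitor}
Let $I\subset(0,L)$ be a compact interval of length $\ell$, at distance $R$ from $\{0,L\}$. Assume $\ell\le c_0R$, where $c_0$ is a small constant. Let $\omega$ be the oscillation of $\kappa'$ on $I$ and $\kappa'_I$ its mean value. Then $\omega\le C\ell^\beta$ is small, and we may suppose $\omega>0$.

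Let $B$ and $B'$ be the balls of radii $2\ell$ and $4\ell$ about a point of $\kappa(I)$. They lie in the neighbourhood of $K$ given by Theorem \ref{est}, and $r\approx R$ in $B'$. Set $\mu=\ell(\ell/R)^\gamma$. Since $|B'\cap\{\delta\le h\}|\le C\ell h^{d-1}$ and $0<\gamma<1$, a dyadic summation gives, for $h>0$,
\begin{equation}\label{tube}
\int_{B'\cap\{\delta\le h\}}\Lambda^p\,dx+h\int_{B'\cap\{\delta>h\}}\frac{\Lambda^p}{\delta}\,dx\le C\mu\,(h/\ell)^\gamma.
\end{equation}
In particular $\int_{B'}P\le C\mu$.

Consider the displacement which takes $\kappa|_I$ to the affine parametrization of its chord, and which vanishes on the rest of $K$ and outside $B$. It is $C\omega$-Lipschitz. Extending it to $\R^d$ and adding the identity, we get a bi-Lipschitz homeomorphism $\Phi$, equal to the identity outside $B$, with $|D\Phi-\mathrm{Id}|\le C\omega$. The set $K'=\Phi(K)\subset\Omega$ is admissible, and
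\begin{equation}\label{gain}
\HH^1(K)-\HH^1(K')\ge\ell(1-|\kappa'_I|)\ge\frac12\int_I|\kappa'-\kappa'_I|^2\,dt.
\end{equation}

\step{The transported state}
Put $v=u_{K'}\circ\Phi$ and
$$w=v-u,\quad\phi=w/u,\quad\varpi=(|\nabla u|+|\nabla v|)^{p-2},\quad E=\int_\Omega\varpi|\nabla w|^2\,dx.$$
Then $A(\nabla v)-A(\nabla u)=M\nabla w$, where $M=\int_0^1DA(\nabla u+t\nabla w)\,dt$ is symmetric with eigenvalues comparable to $\varpi$. Changing variables in the equation of $u_{K'}$, we find for all $\psi\in W^{1,p}_0(\Omega\setminus K)$
\begin{equation}\label{diff}
\Big|\int_\Omega M\nabla w\cdot\nabla\psi\,dx\Big|\le C\omega\int_B\big(|\nabla v|^{p-1}|\nabla\psi|+|\psi|\big)\,dx.
\end{equation}

In view of \eqref{lip}, we need to bound the integral of
$$Z=\Lambda^{p-1}|\nabla w|+\Lambda^p|\phi|.$$
We have $\int|\nabla w|^p\le E$ and, by \eqref{ground}, $\int P\phi^2\le CE$. The Cauchy--Schwarz inequality therefore gives, for every measurable $Y\subset\Omega$,
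$$\int_YZ\,dx\le C\Big(E\int_YP\,dx\Big)^{1/2}.$$
Taking $\psi=w$ in \eqref{diff} we get
$$E\le C\omega\int_B(Z+|\nabla w|^p)\,dx\le C\omega(E\mu)^{1/2}+C\omega E.$$
As $\omega$ is small, $E\le C\omega^2\mu$. With $m=\omega\mu$, it follows that
\begin{equation}\label{near}
E+\int_{B'}Z\,dx+\int_{\{|\phi|\ge1\}}Z\,dx\le Cm.
\end{equation}

\step{The estimate away from the perturbation}
We combine the ground state substitution with a truncation of the kind used for equations with measure data \cite{BG}. Let $N=\log(1+1/m)\ge1$ and
$$T(t)=\mathrm{sign}(t)\log\Big(1+\frac{\min\{|t|,1\}}{m}\Big),\qquad
T'(t)=\frac{1_{\{|t|<1\}}}{m+|t|}.$$
Below, $T$ and $T'$ are evaluated at $\phi$, so that $|T|\le N$ and $\phi^2T'\le1$. The products $uT$ and $wT$ are Lipschitz functions of $(u,w)$ vanishing at the origin, hence they belong to $W^{1,p}_0(\Omega\setminus K)$. Since $M$ is symmetric,
$$M\nabla w\cdot\nabla(uT)=T'u^2M\nabla\phi\cdot\nabla\phi+M\nabla u\cdot\nabla(wT).$$
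Moreover
$$M\nabla u=(p-1)A(\nabla u)+\mathcal R,\qquad|\mathcal R|\le C\varpi|\nabla w|.$$
For $|\nabla w|\le|\nabla u|/2$ this follows from $DA(z)z=(p-1)A(z)$ and the mean value theorem. In the other case it is immediate.

Let $\chi$ be a cut-off function with $\chi=0$ in $B$, $\chi=1$ outside $B'$ and $|\nabla\chi|\le C/\ell$. Then $u|\nabla\chi|\le C\Lambda1_{B'}$. Test \eqref{diff} with $\chi^2uT$, for which the right-hand side vanishes, and test the equation of $u$ with $\chi^2wT$. This gives
$$\begin{aligned}
&\int_\Omega\chi^2\big(T'u^2M\nabla\phi\cdot\nabla\phi+(p-1)wT\big)\,dx\\
&\quad=-\int_\Omega\chi^2\mathcal R\cdot(T\nabla w+\phi T'u\nabla\phi)\,dx\\
&\qquad+\int_\Omega T\,\nabla(\chi^2)\cdot\big((p-1)wA(\nabla u)-uM\nabla w\big)\,dx.
\end{aligned}$$
Both terms on the left are nonnegative. By Young's inequality, the first integral on the right is at most half the left-hand side plus $CNE$. The second is at most $CN\int_{B'}(Z+|\nabla w|^p)$. So \eqref{near} yields
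\begin{equation}\label{log}
\int_\Omega\chi^2\big(T'\varpi u^2|\nabla\phi|^2+wT\big)\,dx\le CmN.
\end{equation}

Now take $\xi=\chi\,(m+\min\{|\phi|,1\})^{1/2}$, which is admissible in \eqref{ground} for the same reason as above. Since $|T|\ge\log2$ for $|\phi|\ge m$, we have
$$|\nabla\xi|^2\le\chi^2T'|\nabla\phi|^2+2|\nabla\chi|^2(m+|\phi|),\qquad u\xi^2\le2mu+C\chi^2wT.$$
Thus $\E(\xi)\le CmN$ by \eqref{near} and \eqref{log}. On $\{|\phi|<1\}\setminus B'$ we have $|\phi|\le\xi^2$ and $|\nabla\phi|=2\xi|\nabla\xi|$ a.e., so that
$$Z\le C\Lambda^p\xi^2+2\Lambda^{p-1}u\xi|\nabla\xi|\le CP\xi^2+|\nabla u|^{p-2}u^2|\nabla\xi|^2.$$
Using \eqref{ground} on this set and \eqref{near} elsewhere, we get $\int_\Omega Z\le CmN$. Finally $\mu\ge c\ell^2\ge c\omega^{2/\beta}$, so $N\le C\log(2/\omega)\le C\omega^{\gamma-1}$. Hence
\begin{equation}\label{far}
\int_\Omega Z\,dx+E\le C\mu\omega^\gamma.
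\end{equation}

\step{The variation of the cost}
Let $\bar u=u\circ\Phi^{-1}$. By \eqref{lip}, a change of variables, the Poincar\'e inequality and \eqref{far},
$$|\I(u_{K'})-\I(\bar u)|\le C\int_\Omega\big(Z+|\nabla w|^p\big)\,dx\le C\mu\omega^\gamma.$$
The functions $\bar u$ and $u$ agree outside $B$. Let $h=C\omega\ell$ be a bound for $|\Phi(x)-x|$. On $B\cap\{\delta>2h\}$, Theorem \ref{est} gives $|\bar u-u|+|\nabla\bar u-\nabla u|\le Ch\Lambda/\delta$. We use \eqref{lip} there, and the growth condition on the rest of $B$. By \eqref{tube},
$$\I(\bar u)-\I(u)\le C\int_{B\cap\{\delta\le3h\}}\Lambda^p\,dx+Ch\int_{B\cap\{\delta>2h\}}\frac{\Lambda^p}{\delta}\,dx\le C\mu\omega^\gamma.$$
The optimality of $K$ and \eqref{gain} now give
$$\frac1\ell\int_I|\kappa'-\kappa'_I|^2\,dt\le C(\omega\ell/R)^\gamma.$$

This also applies to every subinterval $J$ of $I$, for which the oscillation is no larger and the distance to the ends is no smaller. So the means of $\kappa'$ over $J$ and over one of its halves differ by at most $C(\omega|J|/R)^{\gamma/2}$. Summing over dyadic intervals which shrink to a point of $I$, we obtain $\omega\le C(\omega\ell/R)^{\gamma/2}$, that is
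$$\omega\le C(\ell/R)^{\gamma/(2-\gamma)}=C(\ell/R)^\alpha.$$
For $\ell>c_0R$ this bound is trivial. We have reached the following conclusion.

\begin{thm}\label{nec}
Let $d\ge3$ and $p>d-1$. If a regular arc solves \eqref{P} for some convex cost and some $\lambda>0$, then it satisfies \eqref{cond}. In particular it is locally of class $C^{1,\alpha}$ away from its ends.
\end{thm}

\section{Case of convex costs: sufficiency of the condition}

Let now $K$ be any regular arc satisfying \eqref{cond}, and $u=u_K$. We construct a smooth convex cost for which $K$ is the only minimizer. By Theorem \ref{est} and a partition of unity, there is $\tilde\Lambda\in C^\infty(\R^d\setminus K)$ with $\tilde\Lambda\approx\Lambda$ and $\tilde\Lambda\ge|\nabla u|$ in $\Omega\setminus K$. Define
$$G(x,z)=\int_0^{|z|}\zeta\big(t/\tilde\Lambda(x)\big)\,t^{p-1}\,dt\quad(x\notin K),\qquad G(x,z)=0\quad(x\in K).$$
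Since $\tilde\Lambda\to+\infty$ at $K$, the function $G$ vanishes near every point of $K\times\R^d$, so it is smooth on $\R^d\times\R^d$. It is convex in $z$, and
\begin{equation}\label{G}
0\le G\le|z|^p,\qquad G(x,\nabla u)=0,\qquad|z|^p\le C\big(\Lambda^p+G(x,z)\big).
\end{equation}

\step{A calibration}
We first construct a Lipschitz function $\varphi$ on $\R^d$ such that
\begin{equation}\label{calib}
\varphi(\kappa(t))=t,\qquad|\nabla\varphi|\le1+C\theta\quad\hbox{a.e.}
\end{equation}
Let $t:\R^d\to[0,L]$ be a Lipschitz extension of $\kappa^{-1}$. If $\kappa(t^*)$ is a point of $K$ nearest to $x$, then $|t(x)-t^*|+|x-\kappa(t(x))|\le C\delta$. In the region $\{0<\delta\le2c_1r\}$, with $c_1$ small, both $t(x)$ and $t^*$ are at distance comparable to $r$ from $\{0,L\}$. There we set
$$\ell=r(\delta/r)^{1/(1+\alpha)},\qquad\omega=(\ell/r)^\alpha=\delta/\ell=\theta^{1/2}.$$
The last equality is the relation $2\alpha/(1+\alpha)=\gamma$. Let $\tau(t,\ell)$ be the unit vector in the direction of $\kappa(t+\ell)-\kappa(t)$. By \eqref{cond},
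$$|\tau-\kappa'(t)|+|\tau-\kappa'(t^*)|\le C\omega,\qquad|\partial_t\tau|+|\partial_\ell\tau|\le C\omega/\ell.$$
Define
$$\varphi=t+\big(1-\zeta(\delta/(c_1r))\big)\,\tau(t,\ell)\cdot(x-\kappa(t))$$
in this region, and $\varphi=t$ elsewhere. This function is continuous, and locally Lipschitz outside $K$. Where $\delta\ge c_1r$ its gradient is bounded and $\theta\ge c$, so \eqref{calib} holds. Where $\delta<c_1r$ we have a.e.
$$\nabla\varphi=\tau+\big[1-\tau\cdot\kappa'(t)+\partial_t\tau\cdot(x-\kappa(t))\big]\nabla t+\big[\partial_\ell\tau\cdot(x-\kappa(t))\big]\nabla\ell.$$
Both brackets are $O(\omega^2)$, and $\nabla\ell=\nabla\delta/((1+\alpha)\omega)+O(1)$. Thus $\nabla\varphi=\tau+O(\omega)\nabla\delta+O(\omega^2)$. As $\nabla\delta$ is orthogonal to $\kappa'(t^*)$, we have $|\tau\cdot\nabla\delta|\le C\omega$. Hence $|\nabla\varphi|^2\le1+C\omega^2$, which proves \eqref{calib}.

\step{The length of a competitor}
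Fix $\Sigma\in\A(\Omega)$ and put $v=u_\Sigma$. No constant below depends on $\Sigma$. Partition $\R^d\setminus K$ into Whitney cubes $Q$, of diameter $\ell_Q$, with $10\ell_Q\le\dist(Q,K)\le C\ell_Q$. The concentric balls $B_Q$ of radius $2\ell_Q$ have bounded overlap, and $\delta,\theta,\Lambda$ vary by bounded factors on each of them. Let $\theta_Q=\sup_Q\theta$ and $m_Q=\HH^1(\Sigma\cap Q)$, and note that $\theta_Q\ell_Q\approx\int_Q\Lambda^p$. With sums over the cubes which meet $\Sigma$, define
$$S=\sum_Q\theta_Q\ell_Q,\qquad X=\sum_Q(m_Q-\ell_Q)_+,$$
$$h_i=\dist(a_i,\Sigma),\qquad D=\int_\Omega|\nabla v-\nabla u|^p\,dx.$$

The set $\varphi(\Sigma)$ is an interval of length at least $L-C(h_0+h_1)$. The set $\varphi(\Sigma\cap K)$ has measure $\HH^1(\Sigma\cap K)$. By \eqref{calib}, $\varphi(\Sigma\cap Q)$ has measure at most
$$(1+C\theta_Q)\min\{m_Q,\ell_Q\}\le m_Q-(m_Q-\ell_Q)_++C\theta_Q\ell_Q.$$
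Summing, we get
\begin{equation}\label{length}
\HH^1(\Sigma)-L\ge X-C(S+h_0+h_1).
\end{equation}

\step{Control by the state}
We claim that
\begin{equation}\label{SD}
S+h_0+h_1\le CD.
\end{equation}
The left-hand side is bounded independently of $\Sigma$, so the claim holds whenever $D\ge c$. Fix a small $\rho_0<|a_0-a_1|/10$, such that $\{\delta<10\rho_0\}$ lies in the neighbourhood of Theorem \ref{est}.

The functions which solve $-\Delta_pg=1$ in $B_{\rho_0}(a_i)$ form a closed subset of $W^{1,p}_0(\Omega)$. By the strong minimum principle it does not contain $u$. Thus $h_i\ge\rho_0$ implies $D\ge c$, and we may assume $h_0,h_1<\rho_0$. Then $\diam\Sigma>8\rho_0$. Consequently, for $x\in\Sigma$ and $h\le\rho_0$, the set $\Sigma\cap\overline B_h(x)$ contains a continuum of diameter at least $h$.

Suppose $Q$ meets both $\Sigma$ and $\{\delta\le\rho_0\}$. The function $g=(u-v)_+$ belongs to $W^{1,p}_0(\Omega\setminus K)$, and it equals $u\approx\delta\Lambda$ on a continuum of diameter at least $\ell_Q$ in $B_Q$. By \eqref{poinc},
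$$\theta_Q\ell_Q\le C\int_{B_Q}\big(|\nabla g|^p+g^p\delta^{-p}\big)\,dx.$$
By \eqref{hardy}, these cubes contribute at most $CD$ to $S$. If $\Sigma$ meets any other cube, it contains by connectedness a point where $\delta=\rho_0$. The cube of that point contributes at least $c$, so that $D\ge c$. In all cases $S\le CD$.

Next suppose $h=h_i>0$, and put $\eta=(h^{p-d}D)^{1/p}$. We apply \eqref{poinc} to $u-v$ in $B_{2h}(a_i)$, with three continua of diameter comparable to $h$. The first lies in $\Sigma$ and the second in $K\cap\overline B_{h/2}(a_i)$. The third is the part of the outward tangent half-line at $a_i$ between the distances $h/4$ and $h/2$; on it $u\ge ch^\sigma$, provided $\rho_0$ is small. We obtain points $x_1,x_2,x_3$, one in each continuum, at which the values of $u-v$ differ by at most $C\eta$.

Since $(u-v)(x_1)\ge0$ and $(u-v)(x_2)=-v(x_2)\le0$, we get $v(x_2)\le C\eta$ and $(u-v)(x_3)\le C\eta$. As $-\Delta_pv=1$ in $B_h(a_i)$, the Harnack inequality gives $v(x_3)\le C(v(x_2)+h^{p'})$. Therefore
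$$ch^\sigma\le u(x_3)\le C(\eta+h^{p'}).$$
For small $\rho_0$ the last term is absorbed. Since $\sigma p=p-d+1$, we conclude that $h\le CD$. This proves \eqref{SD}.

\step{The compliance of a competitor}
For $p\ge2$ one has
$$|a|^p\ge|b|^p+pA(b)\cdot(a-b)+c|a-b|^p.$$
Take $a=\nabla u$, $b=\nabla v$, and use $\int|\nabla u|^p=\int u$ and $\int|\nabla v|^p=\int v$. We obtain
\begin{equation}\label{breg}
(p-1)\int_\Omega(v-u)\,dx\ge cD+p\int_\Omega\big(A(\nabla v)\cdot\nabla u-u\big)\,dx.
\end{equation}
For small $\eps>0$, define outside $K$
$$\chi=\Big(1-\frac{\dist(\cdot,\Sigma)}{\eps\delta}\Big)_+,\qquad Y=\Omega\cap\{\chi>0\}.$$
The constants below do not depend on $\eps$. By Theorem \ref{est}, $|\nabla(\chi u)|\le C\Lambda/\eps$. The function $(1-\chi)u$ is continuous and vanishes on $\Sigma\cup K\cup\partial\Omega$, so it is a test function for the equation of $v$. We may therefore replace $u$ with $\chi u$ in the last integral of \eqref{breg}. By Young's inequality and \eqref{G}, its modulus is at most
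$$\frac C\eps\int_Y\Lambda^p\,dx+\frac C\eps\int_\Omega G(x,\nabla v)\,dx.$$

Each point of $Y$ lies within $C\eps\ell_Q$ of $\Sigma\cap Q$ for some $Q$. Since $\Sigma$ is connected, an $\eps\ell_Q$-separated subset of $\Sigma\cap Q$ has at most $1+2\HH^1(\Sigma\cap B_Q)/(\eps\ell_Q)$ points. So the $C\eps\ell_Q$-neighbourhood of $\Sigma\cap Q$, which lies in $B_Q$, has volume at most $C(\eps\ell_Q)^{d-1}\big(\ell_Q+\HH^1(\Sigma\cap B_Q)\big)$. Summing over $Q$ and using $\theta\le1$,
$$\int_Y\Lambda^p\,dx\le C\eps^{d-1}\sum_Q\theta_Q(\ell_Q+m_Q)\le C\eps^{d-1}(S+X).$$
Thus, for suitable constants $c_2$ and $C_2$,
\begin{equation}\label{compl}
\int_\Omega(v-u)\,dx+\frac{C_2}\eps\int_\Omega G(x,\nabla v)\,dx\ge c_2D-C_2\eps^{d-2}(S+X).
\end{equation}

\step{The choice of the cost}
By \eqref{length} and \eqref{SD}, there is $C_1$ such that $S\le C_1D$ and $\HH^1(\Sigma)-L\ge X-C_1D$. Let $0<\lambda\le\lambda_0:=c_2/(4C_1)$. Since $d\ge3$, we can choose $\eps$ with $C_2\eps^{d-2}\le\lambda$. Let $j\ge0$ be a smooth convex mollification of $(1+s)_+$, equal to $1+s$ for $s\ge0$, and set
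\begin{equation}\label{F}
F(x,s,z)=j(s)+\frac{C_2}\eps\,G(x,z).
\end{equation}
Then \eqref{compl} gives
$$\F(\Sigma)+\lambda\HH^1(\Sigma)-\F(K)-\lambda L\ge c_2D-\lambda(S+X)+\lambda(X-C_1D)\ge\frac{c_2}2D.$$
If $D=0$, then \eqref{SD} shows that $\Sigma\subset K$ and that $\Sigma$ contains both ends, so $\Sigma=K$. This establishes the converse of Theorem \ref{nec}.

\begin{thm}\label{suf}
Let $d\ge3$, $p>d-1$, and let $K$ be a regular arc satisfying \eqref{cond}, for instance any regular arc of class $C^{1,\alpha}$. There are $\lambda_0,c>0$ such that, for each $\lambda\in(0,\lambda_0]$, the arc $K$ is the unique solution of \eqref{P} for a $C^\infty$ convex cost of the form \eqref{F}. Moreover, for all $\Sigma\in\A(\Omega)$,
$$\F(\Sigma)+\lambda\HH^1(\Sigma)\ge\F(K)+\lambda\HH^1(K)+c\int_\Omega|\nabla u_\Sigma-\nabla u_K|^p\,dx.$$
\end{thm}

Dividing $F$ and $\lambda$ by the same constant, we also obtain \eqref{BNgrowth}. For an example, place in $\Omega$ a short piece of the graph of
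$$t\mapsto\sum_{k\ge0}2^{-(1+\alpha)k}\sin(2^kt).$$
By \cite{Ha}, the derivative of this function is $\alpha$-H\"older continuous, has no better exponent on any interval, and is nowhere differentiable. So no piece of this optimal arc is $C^{1,\alpha'}$ with $\alpha'>\alpha$, and on no piece is the distributional curvature a measure.

\section{Case of general smooth costs}

Let $K\subset\Omega$ be any compact connected set with $0<L=\HH^1(K)<+\infty$, let $u=u_K$, and fix $\lambda>0$. Smoothness does not restrict how sensitive $F$ may become as $|z|\to\infty$. To exploit this we need a region where $\nabla u$ is unbounded and where the removal of any part of $K$ changes the state.

\step{A component which touches all of $K$}
We claim that some connected component $V$ of the open set $\{x\in\Omega\setminus K:\nabla u(x)\ne0\}$ satisfies
\begin{equation}\label{V}
K\subset\overline V,\qquad\sup_V|\nabla u|=+\infty.
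\end{equation}
For any component $V$, the function $\zeta_\eps=1_V\zeta(|\nabla u|/\eps)$ is smooth in $\Omega\setminus K$. By \eqref{second},
$$|\nabla u||\nabla\zeta_\eps|\le C|D^2u|\,1_{\{0<|\nabla u|\le2\eps\}}\to0\qquad\hbox{in }L^1_{loc}(\Omega\setminus K).$$
Hence, in the sense of distributions in $\Omega\setminus K$,
\begin{equation}\label{divcurl}
\curl(1_V\nabla u)=0,\qquad-\dive\big(1_VA(\nabla u)\big)=1_V.
\end{equation}
A flux argument of this kind appears in \cite{DS}. If $\overline V\cap K=\emptyset$, the second equation holds in all of $\Omega$. If this were so for every component, summation would give $-\Delta_pu=1$ in $\Omega$, against the strong minimum principle. So we can fix a component $V$ with $\overline V\cap K\ne\emptyset$.

For $t>0$, the field $\zeta(u/t)1_V\nabla u$ is continuous, compactly supported in $\Omega\setminus K$, and curl free by \eqref{divcurl}. It is therefore the gradient of some $w_t\in C^1(\R^d)$. Since $K$ is connected, we may take $w_t=0$ near $K$. By \eqref{poinc} in a large ball, $w_t$ converges in $W^{1,p}(\Omega)$ as $t\to0$. The limit $w$ satisfies $\nabla w=1_V\nabla u$ and $-\Delta_pw=1_V$ in $\Omega\setminus K$. By (a), it is continuous in $\Omega$ and vanishes on $K$.

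The difference $w-u$ is constant in $V$, and the constant is zero because $\overline V$ meets $K$. Thus $w>0$ in $V$. It follows that $\min\{w,0\}$ has zero gradient, so $w\ge0$. Since $\HH^{d-1}(K)=0$, the set $\Omega\setminus K$ is connected, and the strong minimum principle gives $w>0$ there.

Near a point of $K\setminus\overline V$ the function $w$ would vanish identically, so $K\subset\overline V$. If $\nabla u$ were bounded in $V$, the equation $-\Delta_pw=1_V$ would extend across the $\HH^{d-1}$-null set $K$, again contradicting the strong minimum principle. This proves \eqref{V}.

For $d=p=2$ we assume instead that $\Omega\setminus K$ is connected and that $\nabla u$ is unbounded. Then \eqref{V} holds with $V=\Omega\setminus K$. In both cases $u$ is positive and analytic in $V$.

\step{Unique continuation}
Let $\mathcal K=\{\Sigma\in\A(\Omega):\HH^1(\Sigma)\le L\}$. We show that
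\begin{equation}\label{uc}
u_\Sigma\ne u\quad\hbox{a.e. in }V\qquad\forall\Sigma\in\mathcal K\setminus\{K\}.
\end{equation}
Let $Y$ be the set of points of $V$ all of whose neighbourhoods meet $\{u_\Sigma=u\}$ in positive measure. It is relatively closed in $V$. If $x\in Y$, then $u_\Sigma(x)=u(x)>0$, so both functions are $C^1$ solutions near $x$. Their gradients agree a.e. on $\{u_\Sigma=u\}$, hence at $x$. Both functions are therefore analytic near $x$, and they coincide there. So $Y$ is also open, and either $Y=\emptyset$ or $u_\Sigma=u$ in $V$.

A continuum which strictly contains $K$ is longer than $K$. Thus $\Sigma$ misses a point of $K\subset\overline V$, and at this point $u_\Sigma>0=u$. Hence $Y=\emptyset$, which is \eqref{uc}.

\step{The choice of the cost}
Choose $0\le\chi_0\in C^\infty_c(V)$ with $\int\chi_0>\lambda L$. For $k\ge1$, by \eqref{V}, choose a nonzero $\chi_k\in C^\infty_c(V\cap\{|\nabla u|>2k\})$ with $0\le\chi_k\le2^{-k}$. Put
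$$\psi_0(x,z)=\chi_0(x),\qquad\psi_k(x,z)=\chi_k(x)\zeta(|z|/k)\quad(k\ge1).$$
For $\eta>0$ define on $\mathcal K$
$$\begin{aligned}
J_k(\Sigma)&=\int_\Omega\psi_k(x,\nabla u_\Sigma)\,dx+\lambda\HH^1(\Sigma),\\
J_{k,\eta}(\Sigma)&=\int_\Omega\psi_k(x,\nabla u_\Sigma)\,\zeta\big(|u_\Sigma-u|/\eta\big)\,dx+\lambda\HH^1(\Sigma).
\end{aligned}$$
By (b), $\mathcal K$ is compact and these functionals are lower semicontinuous. We have $J_0>\lambda L$ everywhere, and $J_k(K)>\lambda L$ for all $k$. Hence there are numbers $\diam\Omega=\eps_0>\eps_1>\dots$, tending to zero, such that $J_k>\lambda L$ on the compact set
$$\mathcal K_k=\{\Sigma\in\mathcal K:\eps_{k+1}\le d_H(\Sigma,K)\le\eps_k\}.$$
By \eqref{uc}, $J_{k,\eta}$ increases to $J_k$ on $\mathcal K_k$ as $\eta\downarrow0$. The open sets $\{J_{k,\eta}>\lambda L\}$ thus increase and cover $\mathcal K_k$, so one of them, with $\eta=\eta_k$, contains it. Set
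$$F(x,s,z)=\sum_{k\ge0}\psi_k(x,z)\,\zeta\big(|s-u(x)|/\eta_k\big).$$
The sum is nonnegative and bounded. It is smooth, because only finitely many terms are nonzero when $z$ stays bounded. We have $\F(K)=0$, so the total cost of $K$ is $\lambda L$. Every other admissible set either is longer than $K$ or belongs to some $\mathcal K_k$, and in both cases its total cost exceeds $\lambda L$. We have obtained our last result.

\begin{thm}\label{univ}
Let $K\subset\Omega$ be a compact connected set of positive finite length and let $\lambda>0$. Assume one of the following:
\begin{itemize}
\item[(i)] $d\ge3$ and $p>d-1$;
\item[(ii)] $d=p=2$, the set $\Omega\setminus K$ is connected and $\nabla u_K$ is unbounded.
\end{itemize}
Then $K$ is the unique solution of \eqref{P} for some bounded nonnegative $F\in C^\infty(\R^d\times\R\times\R^d)$.
\end{thm}

In case (ii) the gradient is unbounded as soon as $\Omega\setminus K$ contains a circular sector of opening greater than $\pi$ with vertex on $K$, by comparison with a homogeneous harmonic function. This covers every $C^1$ arc.

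The integrand of Theorem \ref{univ} satisfies \eqref{BNgrowth} and vanishes near every point $(x,u_K(x),z)$. The adjoint equation of \cite{BN} then has zero right-hand side, and the conditions in Theorems 4 and 6 of that paper would say that $K$ has zero curvature. Yet $K$ may be an arc of a circle. Even for smooth optimal sets, those conditions therefore need hypotheses on $F$ beyond smoothness and \eqref{BNgrowth}.

\begin{thebibliography}{99}
\small
\bibitem{ALV} M. Akman, J. Lewis, A. Vogel: Note on an eigenvalue problem with applications to a Minkowski type regularity problem in $\R^n$. {\it Calc. Var. Partial Differential Equations} 59 (2020); arXiv:1906.01576.

\bibitem{BG} L. Boccardo, T. Gallou\"et: Non-linear elliptic and parabolic equations involving measure data. {\it J. Funct. Anal.} 87 (1989), 149--169.

\bibitem{BI} B. Bojarski, T. Iwaniec: $p$-harmonic equation and quasiregular mappings. {\it Banach Center Publ.} 19 (1987), 25--38.

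\bibitem{BT} D. Bucur, P. Trebeschi: Shape optimisation problems governed by nonlinear state equations. {\it Proc. Roy. Soc. Edinburgh Sect. A} 128 (1998), 945--963.

\bibitem{Bu} B. Bulanyi: Partial regularity for the optimal $p$-compliance problem with length penalization. {\it Calc. Var. Partial Differential Equations} 61 (2022); arXiv:2101.04231.

\bibitem{BL} B. Bulanyi, A. Lemenant: Regularity for the planar optimal $p$-compliance problem. {\it ESAIM Control Optim. Calc. Var.} 27 (2021); arXiv:1911.09240.

\bibitem{BN} G. Buttazzo, A. Nayam: Stationary configuration of some optimal shaping. arXiv:1304.4365 (2013).

\bibitem{CLLS} A. Chambolle, J. Lamboley, A. Lemenant, E. Stepanov: Regularity for the optimal compliance problem with length penalization. {\it SIAM J. Math. Anal.} 49 (2017), 1166--1224.

\bibitem{DS} L. Damascelli, B. Sciunzi: Regularity, monotonicity and symmetry of positive solutions of $m$-Laplace equations. {\it J. Differential Equations} 206 (2004), 483--515.

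\bibitem{Ha} G. H. Hardy: Weierstrass's non-differentiable function. {\it Trans. Amer. Math. Soc.} 17 (1916), 301--325.

\bibitem{Le} J. L. Lewis: Uniformly fat sets. {\it Trans. Amer. Math. Soc.} 308 (1988), 177--196.

\bibitem{LN} J. L. Lewis, K. Nystr\"om: Quasi-linear PDEs and low-dimensional sets. {\it J. Eur. Math. Soc.} 20 (2018), 1689--1746.

\bibitem{Li} G. M. Lieberman: Boundary regularity for solutions of degenerate elliptic equations. {\it Nonlinear Anal.} 12 (1988), 1203--1219.

\bibitem{LY} A. Lytchak, A. Yaman: On H\"older continuous Riemannian and Finsler metrics. {\it Trans. Amer. Math. Soc.} 358 (2006), 2917--2926.

\bibitem{MZ} J. Mal\'y, W. P. Ziemer: {\it Fine Regularity of Solutions of Elliptic Partial Differential Equations}. Amer. Math. Soc., 1997.

\bibitem{Sl} D. Slep\v{c}ev: Counterexample to regularity in average-distance problem. {\it Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 31 (2014), 169--184.

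\bibitem{St} E. M. Stein: {\it Singular Integrals and Differentiability Properties of Functions}. Princeton Univ. Press, 1970.

\bibitem{Sv} V. \v{S}ver\'ak: On optimal shape design. {\it J. Math. Pures Appl.} 72 (1993), 537--551.
\end{thebibliography}

\end{document}
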